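\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\tO}{\widetilde{O}}

\title{A Sharp Gaussian Transfer Theorem for General Noise Distributions\\ with an Application to Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
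Many results on stochastic linear bandits are proved for Gaussian noise. This note determines, up to logarithmic factors, the cost of carrying an \emph{arbitrary} such result over to noise whose law is unknown and has only a bounded moment. We run the given policy on synthetic rewards, formed by adding Gaussian noise of variance $m$ to the predictions of a clipped ridge regression. Suppose the real noise has variance at most one and the dimension is $d$. Then the expectation of every bounded loss exceeds its value under Gaussian noise of variance $m$ by a factor of at most $\exp(O(1)+\tO(d/m^2))$, plus a negligible term. No action is repeated, and the action sets may change. Hence all Gaussian guarantees transfer at $m=\tO(\sqrt d)$, whereas the usual elliptical potential argument requires $m\approx d$. We show that the exponent is optimal. Just below the threshold, there is a linear bandit whose regret is constant under Gaussian noise of variance $m$ and $\Omega(\sqrt T)$ under noise of variance one. For noise with a bounded $p$-th moment, $1<p\le2$, the optimal exponent is $d^{p-1}T^{2-p}/m^p$. The proof rests on a second-order form of the elliptical potential lemma. As an application, we obtain a Bayesian regret bound for linear Thompson sampling that requires no knowledge of the noise distribution.
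\end{abstract}

\section{Introduction}\label{sec:intro}

The elliptical potential lemma limits how often a sequence of vectors can point in a poorly explored direction. It goes back to the work of \citet{lai} on stochastic regression and underlies the standard regret bounds for linear bandits \citep{dani,abbasi}. Let $A_1,A_2,\ldots$ lie in the unit ball of $\R^d$, let $\lambda\ge1$, and put $V_t:=\lambda I+\sum_{s<t}A_sA_s^\top$. The lemma says that
\begin{equation}\label{eq:epl}
\sum_{t=1}^T A_t^\top V_t^{-1}A_t\le 2d\log\Big(1+\frac{T}{\lambda d}\Big).
\end{equation}
In a Gaussian model the summands are posterior variances. \citet{hb21} proved a counterpart of \eqref{eq:epl} for the posterior variances under any bounded prior and any noise of finite variance. They deduced that linear Thompson sampling (LinTS), when given the true prior and noise law, retains its Gaussian regret bound. They also recalled that finite variance is as good as sub-Gaussian noise in multi-armed bandits \citep{bubeck}, and asked whether the robust estimation technique behind that result extends to their setting.

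The worst-case rate $\tO(d\sqrt T)$ is known to be attainable under finite variance, by algorithms designed for that purpose \citep{shao,lisun,xue}. Such results say little about a particular prior, a structured parameter set, or an objective other than regret. In this note we treat all of these at once. We ask how large $m$ must be so that \emph{everything} achievable under Gaussian noise of variance $m$ is achievable under every noise of variance one.

Our primary contribution is a reduction that takes any policy $\pi$ and feeds it synthetic rewards. For every loss $\Phi\in[0,1]$, every noise of variance at most one, and every $m$ above a polylogarithmic level, it guarantees
\begin{equation}\label{eq:informal}
\E\,\Phi\le \exp\big(O(1)+\tO(d/m^2)\big)\,\E^{m}\Phi+\delta .
\end{equation}
Here $\E^m$ refers to running $\pi$ under $\Normal(0,m)$ noise, and $\tO$ hides powers of $\log(T/\delta)$. At $m=\tO(\sqrt d)$, every guarantee transfers with a constant loss. At $m=\tO(1)$, every guarantee that fails with probability $e^{-Cd}$ transfers, which accounts for the agreement of the worst-case rates. The factor $d$ enters only as a bound on the left side of \eqref{eq:epl}.

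There are three obstacles to \eqref{eq:informal}. First, the squared errors of any predictor add up to order $d$ in general, so a direct change of measure has exponent $d/m$. To obtain $d/m^2$, we must show that the policy cannot detect most of these errors. Second, the policy is adaptive and may aim its actions at whatever part of the error it does detect. Third, the law of the real noise may depend on the past, and its mean may be carried by rare large values. We address these with a second-order form of \eqref{eq:epl}, which controls the inner products between the errors of independent copies of the predictor.

Our secondary contribution is to show that \eqref{eq:informal} is sharp, and to work out its consequences for regret. No method achieves an exponent of smaller order than $d/m^2$, even with full knowledge of the prior and the noise model. Both bounds extend to noise with a bounded $p$-th moment. The reduction then gives regret $\tO(d^{3/2-1/p}T^{1/p})$ with changing action sets, a rate that \citet{tajdini} obtained for a fixed action set and that improves on the $\tO(dT^{1/p})$ of \citet{shao}. Our sharp lower bound uses action sets that depend on an earlier action. For a fixed action set we do not find the exact price: the largest ratio between finite-variance and Gaussian regret lies between $d^{1/3}$ and $d^{1/2}$, up to logarithms.

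Simulating one experiment from another is the subject of the theory of \citet{lecam}. \citet{lou} give non-asymptotic reductions from specific known location families, and \citet{che} approximate batched adaptive experiments by Gaussian ones as the batches grow. We know of no earlier sharp bound for an unknown noise law and a fully adaptive policy. Several of our ingredients are borrowed. Clipping according to leverage is used by \citet{xue}. Adding noise to limit the effect of adaptivity comes from adaptive data analysis \citep{dwork}, and a similar $\sqrt d$ saving appears, for i.i.d.\ data, in sample amplification \citep{axelrod}. Computing moments of a mixture likelihood through independent copies is classical \citep{ingster}. Our lower bounds adapt an idea from query complexity, due to \citet{glss} and developed by \citet{bdb}: many weak observations locate a vector correlated with a hidden string more cheaply than a few exact ones.

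Section~\ref{sec:transfer} states the transfer theorem, and Section~\ref{sec:bandits} contains the regret bounds and the lower bounds. All proofs are in Appendices~\ref{app:transfer} and~\ref{app:bandits}. The letters $C$ and $c$ denote positive universal constants whose values may change.

\section{Gaussian Transfer for General Distributions}\label{sec:transfer}

An \emph{environment} consists of a vector $\theta\in\R^d$ with $\|\theta\|_2\le1$ and a rule that produces, in each round $t\le T$, a compact subset $\mathcal A_t$ of the unit ball. The rule may depend on $\theta$ and on the past actions, but it does not see the rewards. Our upper bounds hold for each environment, so priors and random contexts are covered by averaging. The policy chooses $A_t\in\mathcal A_t$ and observes a reward $Y_t$. The reward is drawn from an unknown kernel, which may depend on the environment and on $(A_1,Y_1,\ldots,A_t)$. Writing $\E_t$ and $\operatorname{Var}_t$ for the mean and variance under this kernel, we assume
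\begin{equation}\label{eq:noise}
|\E_tY_t-\ip{\theta,A_t}|\le\varepsilon
\qquad\text{and}\qquad
\operatorname{Var}_t(Y_t)\le1
\end{equation}
for some $\varepsilon\in[0,1]$. The main case is $\varepsilon=0$, which we call \emph{finite-variance noise}. A variance bound $\sigma^2$ reduces to this one after dividing the rewards by $\max(\sigma,1)$.

A \emph{loss} is a measurable function $\Phi\in[0,1]$ of the environment, of the internal randomness of $\pi$, and of the actions and rewards that $\pi$ sees. Examples are normalized regret and the indicator that a reported arm or confidence interval is wrong. We write $\Pb^m$ and $\E^m$ for the law and expectation when $\pi$ receives $\ip{\theta,A_t}$ plus independent $\Normal(0,m)$ noise.

Adding Gaussian noise to each reward does not imitate $\Pb^m$. Suppose that $Y_t=1/\Delta$ with probability $\Delta^2$ and $Y_t=0$ otherwise, so the mean is $\Delta$ and the variance is at most one. If $\Delta\approx T^{-1/2}$, the large values remain visible unless $m\gtrsim T$, and clipping them at a much lower level erases the mean. Algorithm~\ref{alg} instead spreads each reward over later rounds through a regression. For $\delta\in(0,1)$ it uses the parameters
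\begin{equation}\label{eq:params}
L:=\Big\lceil\log\frac{50T}{\delta}\Big\rceil,\qquad m\ge 2^{10}L^4,\qquad \lambda:=\frac mL,\qquad \kappa:=\frac{\sqrt m}{32L^2},
\end{equation}
and $\clip(y,M)$ denotes the point of $[-M,M]$ closest to $y$. It adds $O(d^2)$ operations per round to the cost of $\pi$.

\begin{algorithm}[t]
\caption{Running a policy $\pi$ on synthetic Gaussian rewards}\label{alg}
\begin{algorithmic}[1]
\STATE $V_1\gets\lambda I$ and $\widehat\theta_1\gets0$.
\FOR{$t=1,\ldots,T$}
\STATE Show $\mathcal A_t$ to $\pi$, play the action $A_t$ that it selects, and observe $Y_t$.
\STATE Give $\pi$ the reward $Z_t\sim\Normal(\ip{\widehat\theta_t,A_t},m)$.
\STATE $u_t\gets A_t^\top V_t^{-1}A_t$ and $\widetilde Y_t\gets\clip(Y_t,\kappa/\sqrt{u_t})$.
\STATE $V_{t+1}\gets V_t+A_tA_t^\top$ and $\widehat\theta_{t+1}\gets\widehat\theta_t+V_{t+1}^{-1}A_t\big(\widetilde Y_t-\ip{\widehat\theta_t,A_t}\big)$.
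\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\Pb$ be the law of this process. Let $\gamma$ be any number such that $\sum_{t\le T}u_t\le\gamma$ for every feasible sequence of actions. By \eqref{eq:epl}, $\gamma=2dL$ is always valid. Write $\ip{x,x'}_t:=x^\top V_tx'$ and $\|x\|_t^2:=\ip{x,x}_t$, and define
\[
U_t(x,r):=x+V_{t+1}^{-1}A_t\big(r-\ip{A_t,x}\big),\qquad \ell_t:=A_t^\top V_{t+1}^{-1}A_t\le u_t\le\frac Lm\le\frac18 .
\]
The map $U_t$ is linear in the pair $(x,r)$. Our starting point is the polarized form of the least squares recursion of \citet{lai}.

\begin{lem}\label{lem:identity}
For $x,x'\in\R^d$ and $r,r'\in\R$, let $e=\ip{A_t,x}$ and $e'=\ip{A_t,x'}$. Then
\[
\ip{U_t(x,r),U_t(x',r')}_{t+1}+ee'=\ip{x,x'}_t+(1-\ell_t)(er'+e'r)+\ell_t(rr'+ee').
\]
\end{lem}

When $r=r'$ is noise, the term $\ell_trr'$ accumulates to the potential in \eqref{eq:epl}. When $r$ and $r'$ are independent and centered, it has mean zero. So the errors of two independent copies of the regression should have an inner product of order $\sqrt\gamma$, although each has squared norm of order $\gamma$. We need this statement for exponential moments, and these can be spoiled by rounds in which the error is already large. We therefore set such rounds aside, in a way that takes few bits to describe.

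Write $\widetilde Y_t=\ip{\theta,A_t}+b_t+\eta_t$, where $\eta_t:=\widetilde Y_t-\E_t\widetilde Y_t$. Put $\beta:=4\sqrt m$ and $x_1=w_1=0$. In round $t$, let $J_t$ be the number $\ip{A_t,x_t-w_t}/(\beta\sqrt{u_t})$ rounded toward zero to an integer, and set
\[
w_t^+:=w_t+\beta J_t\,\frac{V_t^{-1}A_t}{\sqrt{u_t}} .
\]
Let $B$ be the set of rounds in which $|\ip{A_t,w_t^+}|>2\beta\sqrt{u_t}$, and update
\[
x_{t+1}:=U_t\big(x_t,\eta_t\ind\{t\notin B\}\big),\qquad w_{t+1}:=U_t(w_t^+,0).
\]
If $A_t=0$, nothing is updated and we set $b_t=\eta_t=J_t=0$. These processes are used only in the analysis. The vector $w_t^+$ is a coarse copy of $x_t$, in the sense that $|\ip{A_t,x_t-w_t^+}|\le\beta\sqrt{u_t}$. Therefore
\begin{equation}\label{eq:B}
|\ip{A_t,x_t}|\ge\beta\sqrt{u_t}\quad(t\in B),\qquad |\ip{A_t,x_t}|\le3\beta\sqrt{u_t}\quad(t\notin B).
\end{equation}
Moreover, $w_t^+$ and the event $\{t\in B\}$ are determined by $A_1,J_1,\ldots,A_t,J_t$. The next lemma shows that $x_t$ accounts for nearly all of the prediction error.

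\begin{lem}\label{lem:first}
There is a universal constant $C_0\ge18$ such that, with $K:=C_0(1+L^5\gamma/m^2+LT\varepsilon^2/m)$,
\[
\Pb\Big(\sum_{t=1}^T\ip{A_t,\widehat\theta_t-\theta-x_t}^2>\frac{2mK}{L}\Big)\le2e^{-L}.
\]
\end{lem}

It remains to study the law $\Pb'$ of the process in which $Z_t$ is drawn from $\Normal(\ip{\theta+x_t,A_t},m)$ and everything else is unchanged. The following lemma is the main technical step. It says that the sequence $J=(J_1,\ldots,J_T)$ is small, and that once $J$ is specified the policy can hardly detect $x$.

\begin{lem}[Second-order elliptical potential]\label{lem:second}
For every deterministic policy, every $j\in\mathbb Z^T$ and every loss $\Phi$,
\begin{align}
\Pb'(J=j)&\le\exp\big(18L^2\gamma/m^2-4L\|j\|_2^2\big),\label{eq:second1}\\
\E'\big[\Phi\,\ind\{J=j\}\big]&\le\exp\big(18L^2\gamma/m^2\big)\,(\E^m\Phi)^{1-1/L}.\label{eq:second2}
\end{align}
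\end{lem}

Summing over $j$ and applying Lemma~\ref{lem:first} gives our main result.

\begin{thm}[Gaussian transfer]\label{thm:main}
Assume \eqref{eq:noise} and \eqref{eq:params}. For every environment, policy $\pi$ and loss $\Phi$, Algorithm~\ref{alg} satisfies
\[
\E\,\Phi\le\exp\Big\{C\Big(1+\frac{L^5\gamma}{m^2}+\frac{LT\varepsilon^2}{m}\Big)\Big\}\,\E^m\Phi+\delta .
\]
\end{thm}

The allowance for bias lets us treat infinite variance by one preliminary clipping.

\begin{cor}\label{cor:p}
Let $p\in(1,2]$ and $T\ge d$. Suppose that $\E_tY_t=\ip{\theta,A_t}$ and $\E_t|Y_t-\ip{\theta,A_t}|^p\le1$. Define
\begin{equation}\label{eq:Xi}
\Xi:=\frac{d^{p-1}T^{2-p}}{m^p},
\end{equation}
and let $m$ be large enough that $\Xi\le2^{-24}L^{-8}d$. Then Algorithm~\ref{alg}, applied to clipped and rescaled rewards, satisfies
\[
\E\,\Phi\le\exp\{C(1+L^6\,\Xi)\}\,\E^m\Phi+\delta
\]
for every environment, policy and loss.
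\end{cor}

\section{Linear Bandits}\label{sec:bandits}

We now apply Theorem~\ref{thm:main} to $\Reg:=\sum_{t\le T}\max_{a\in\mathcal A_t}\ip{\theta,a-A_t}$, and then show that it cannot be improved. Let $L_\star$ be the value of $L$ at $\delta=1/(2T)$, and put
\[
m_\star:=\big\lceil2^{10}L_\star^4+L_\star^3\sqrt d\,\big\rceil=\tO(\sqrt d).
\]

\begin{cor}\label{cor:regret}
Parts 1--3 below hold for every finite-variance noise, and part 4 holds for every noise as in Corollary~\ref{cor:p}. None of the policies depends on the noise law.
\begin{enumerate}
\item For every policy $\pi$ and every environment, Algorithm~\ref{alg} with $m=m_\star$ and $\delta=1/(2T)$ has $\E\Reg\le C\,\E^{m_\star}\Reg+1$.
\item Suppose the action set is fixed. For every policy $\pi$ there is a policy whose expected regret, at every $\theta$, is at most $Cm_\star\,\E^{1}\Reg+1$. Here $\E^1\Reg$ is the expected regret of $\pi$ under $\Normal(0,1)$ noise.
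\item Let $\theta$ have any prior on the unit ball, with covariance $\Gamma$, and let the rule for the action sets be independent of $\theta$. Let $\pi$ be LinTS for this prior and the $\Normal(0,m_\star)$ likelihood. Then the algorithm in part~1 has Bayesian regret at most
\[
C\sqrt{m_\star dT\log\det(I+T\Gamma)}+1=\tO(d^{5/4}\sqrt T).
\]
\item For $T\ge d$ there is a policy whose regret in every environment is $\tO(d^{3/2-1/p}T^{1/p})$ with probability at least $1-2\delta$.
\end{enumerate}
\end{cor}

The next theorem shows that $\Xi$ is the right exponent. Recall that $\Xi=d/m^2$ when $p=2$. The policies in its second part may know both the prior and the noise model.

\begin{thm}\label{thm:lower}
Let $p\in(1,2]$, $q=p/(p-1)$, $d\ge8$ and $T\ge d^{1+q/2}$. Let $m$ be such that $1\le\Xi\le d$. There are a prior on $\theta$ and a rule for the action sets, not depending on $\theta$, with the following properties.
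\begin{enumerate}
\item Some policy has $\Pb^m(\Reg\ge1)\le2e^{-c\,\Xi}$ at every $\theta$ in the support of the prior.
\item There is a centered noise with $p$-th absolute moment at most one, whose law depends only on $\theta$ and the current action, under which every policy has $\Pb(\Reg\ge\sqrt T/8)\ge1/4$ when $\theta$ is drawn from the prior.
\end{enumerate}
\end{thm}

Take $\Phi=\ind\{\Reg\ge1\}$ and $\delta=1/8$. It follows that no method can replace the factor in Corollary~\ref{cor:p} by one smaller than $e^{c\,\Xi}/16$. For $p=2$ and $1\le m\le c\sqrt{d/\log T}$, the Bayesian regret in this example is at most $2$ under $\Normal(0,m)$ noise and at least $\sqrt T/32$ under noise of variance one. So $m_\star$ is optimal in part~1 of Corollary~\ref{cor:regret}, up to logarithms.

The action sets in Theorem~\ref{thm:lower} contain a lock-up period, during which an action that has been chosen must be repeated. A polynomial price remains without this device.

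\begin{thm}\label{thm:fixed}
For all sufficiently large $d$ and all $T\ge d^3$, there are a fixed finite action set and a prior with the following properties. Under $\Normal(0,1)$ noise, some policy has expected regret at most $Cd^{-1/3}(\log d)^{4/3}\sqrt T$ at every $\theta$ in the support of the prior. Under some finite-variance noise, every policy has Bayesian regret at least $\sqrt T/128$.
\end{thm}

\begin{rem}
Theorem~\ref{thm:fixed} and part~2 of Corollary~\ref{cor:regret} place the largest regret ratio on a fixed action set between $d^{1/3}$ and $d^{1/2}$, up to logarithms. We leave the exact exponent open.
\end{rem}

\begin{rem}
The bound of \citet{hb21} is $\tO(d\sqrt T)$ but requires the true noise law, and LinTS with a mismatched model can suffer linear regret for exponentially long \citep{hb20}. Part~3 of Corollary~\ref{cor:regret} drops this requirement at the cost of a factor $\tO(d^{1/4})$. The usual remedy, inflating the posterior, gives $\tO(d^{3/2}\sqrt T)$ for sub-Gaussian noise, though in the stronger frequentist sense \citep{agrawal}.
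\end{rem}

\begin{rem}
Theorem~\ref{thm:main} depends on the dimension only through $\gamma$, and the algorithm does not use $\gamma$. When the actions have low effective dimension, the variance needed for a constant loss is therefore the square root of their elliptical potential, up to logarithms.
\end{rem}

\appendix

\section{Proofs of Section~\ref{sec:transfer}}\label{app:transfer}

Throughout, we fix the environment and the internal randomness of $\pi$. This loses nothing, because the inequality in Theorem~\ref{thm:main} can be averaged. Then $A_t$ is a function of $Z_1,\ldots,Z_{t-1}$, and $\Phi$ is a function of $Z=(Z_1,\ldots,Z_T)$. A quantity indexed by $t$ is \emph{predictable} if it is a function of $(Z_s,Y_s)_{s<t}$. This holds for $A_t,u_t,b_t,x_t,J_t,w_t^+$ and $\ind\{t\in B\}$. By \eqref{eq:params}, $L\ge4$ and $\kappa\ge1$.

Clipping does not increase variance, $\E_tY_t^2\le5$, and $(|y|-M)_+\le y^2/(4M)$. Hence
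\begin{equation}\label{eq:clip}
\E_t\eta_t=0,\qquad \E_t\eta_t^2\le1,\qquad u_t\eta_t^2\le4\kappa^2,\qquad |b_t|\le\varepsilon+\frac{5\sqrt{u_t}}{4\kappa}.
\end{equation}
We will use that $e^z\le1+z+z^2$ for $|z|\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Expanding the definition of $U_t$ and using $\ip{x,x'}_{t+1}=\ip{x,x'}_t+ee'$ gives
\[
\ip{U_t(x,r),U_t(x',r')}_{t+1}=\ip{x,x'}_t+ee'+e(r'-e')+e'(r-e)+\ell_t(r-e)(r'-e').
\]
Collecting terms proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Lemma~\ref{lem:identity} and $\ell_t\le u_t\le1/8$ give, with $e=\ip{A_t,x}$,
\begin{equation}\label{eq:energy}
\|U_t(x,r)\|_{t+1}^2-\|x\|_t^2=-e^2+2er+\ell_t(r-e)^2\le-\tfrac34e^2+2er+2u_tr^2 .
\end{equation}
We have $\widehat\theta_{t+1}-\theta=U_t(\widehat\theta_t-\theta,b_t+\eta_t)$. By linearity, $\widehat\theta_t-\theta-x_t=y_t+x_t^B$, where
\[
y_1=-\theta,\quad y_{t+1}=U_t(y_t,b_t),\qquad x_1^B=0,\quad x_{t+1}^B=U_t(x_t^B,\eta_t\ind\{t\in B\}).
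\]

First consider $y$. The right side of \eqref{eq:energy} is at most $-e^2/2+5r^2$. Summing over $t$ and using \eqref{eq:clip},
\begin{equation}\label{eq:bias}
\sum_t\ip{A_t,y_t}^2\le2\lambda+10\sum_tb_t^2\le C\Big(\frac mL+T\varepsilon^2+\frac{L^4\gamma}{m}\Big).
\end{equation}

Next, let $I$ be any predictable set of rounds. Define $z_1=0$, $z_{t+1}=U_t(z_t,r_t)$ with $r_t=\eta_t\ind\{t\in I\}$, and $e_t=\ip{A_t,z_t}$. We claim that for every constant $G\ge0$,
\begin{equation}\label{eq:claim}
\Pb\Big(\sum_{t\in I}u_t\le G\ \text{ and }\ \sum_{t=1}^Te_t^2>12G+\frac{8m}{L^2}\Big)\le e^{-L}.
\end{equation}
Put $H_t=\|z_t\|_t^2+\frac12\sum_{s<t}e_s^2$, $R=6G+4m/L^2=6G+(64\kappa L)^2$ and $\alpha=1/(32\kappa\sqrt R)$. By \eqref{eq:energy}, $H_{t+1}-H_t\le-e_t^2/4+X_t$, where $X_t=2e_tr_t+2u_tr_t^2$. While $H_t<R$ we have $e_t^2\le u_tR$, so $|X_t|\le4\kappa\sqrt R+8\kappa^2\le1/\alpha$. Also $X_t^2\le8e_t^2r_t^2+32\kappa^2u_tr_t^2$. Since $8\alpha\le1/4$ and $32\alpha\kappa^2\le1$, we obtain
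\[
\E_te^{\alpha X_t}\le1+3\alpha u_t\ind\{t\in I\}+\alpha e_t^2/4 .
\]
Thus $\exp(\alpha H_t-3\alpha\sum_{s<t,\,s\in I}u_s)$, stopped when $H_t$ first reaches $R$, is a supermartingale starting at one. On the event in \eqref{eq:claim} we have $H_{T+1}>R$, so its final value is at least $e^{\alpha(R-3G)}\ge e^{\alpha R/2}\ge e^L$. Markov's inequality proves the claim.

Apply \eqref{eq:claim} with $I$ the complement of $B$ and $G=\gamma$. With probability at least $1-e^{-L}$, we have $\sum_t\ip{A_t,x_t}^2\le12\gamma+8m/L^2$. By \eqref{eq:B} and $\beta^2=16m$, this implies $\sum_{t\in B}u_t\le\gamma/m+1$. Now apply \eqref{eq:claim} with $I=B$ and $G=\gamma/m+1$. With probability at least $1-2e^{-L}$,
\[
\sum_t\ip{A_t,x_t^B}^2\le\frac{12\gamma}m+12+\frac{8m}{L^2}.
\]
Together with \eqref{eq:bias}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Fix $j$ and $\omega\in\{0,1\}$. The choice $\omega=1$ will give \eqref{eq:second1}, and $\omega=0$ will give \eqref{eq:second2}. Let $w_t^{j,+}$ be computed like $w_t^+$, with $j$ in place of $J$. It depends only on $A_1,\ldots,A_t$. Let $\Qb$ be the law of the process in which
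\[
Z_t=\ip{\theta+\omega w_t^{j,+},A_t}+\sqrt m\,\xi_t
\]
with fresh standard Gaussian variables $\xi_t$, and $Y_t$ is drawn from its usual kernel. Put
\[
s_t=x_t-\omega w_t,\qquad s_t^+=x_t-\omega w_t^+,\qquad e_t=\ip{A_t,s_t^+},\qquad r_t=\eta_t\ind\{t\notin B\}.
\]
Then $s_1=0$ and $s_{t+1}=U_t(s_t^+,r_t)$. On the event $\{J=j\}$, the density of $\Pb'$ with respect to $\Qb$ is
\[
\Lambda=\exp\Big(\sum_t\frac{e_t\xi_t}{\sqrt m}-\sum_t\frac{e_t^2}{2m}\Big).
\]
Let $\bar\Lambda=\E_\Qb[\Lambda\ind\{J=j\}\mid Z]$. We will show that
\begin{equation}\label{eq:moment}
\E_\Qb\bar\Lambda^L\le\exp\big(18L^3\gamma/m^2-8\omega L(L-1)\|j\|_2^2\big).
\end{equation}
For $\omega=1$ this implies \eqref{eq:second1}, since $\Pb'(J=j)=\E_\Qb\bar\Lambda\le(\E_\Qb\bar\Lambda^L)^{1/L}$. For $\omega=0$, the law of $Z$ under $\Qb$ is $\Pb^m$ and $\E'[\Phi\ind\{J=j\}]=\E_\Qb[\Phi\bar\Lambda]$. So \eqref{eq:second2} follows from H\"older's inequality and $\Phi\le1$.

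\emph{Step 1: independent copies.} Let $G\sim\Normal(0,I_d)$ be independent of everything else, and set
\[
\widetilde\Lambda=\Lambda\exp\Big(\frac{\ip{G,V_{T+1}^{1/2}s_{T+1}}}{\sqrt m}-\frac{\|s_{T+1}\|_{T+1}^2}{2m}\Big).
\]
The extra factor averages to one over $G$. Under $\Qb$ the sequence $Z$ evolves without reference to $Y$. Hence $L$ copies $Y^1,\ldots,Y^L$ of $Y$ that are conditionally independent given $Z$ can be generated round by round: in round $t$, each copy independently draws $Y_t^i$ from the kernel determined by the common actions and its own past rewards. Superscripts will denote the quantities computed from each copy. Let $D_t$ be the event that $J_\tau^i=j_\tau$ for all $i$ and all $\tau<t$. By Jensen's inequality,
\[
\E_\Qb\bar\Lambda^L\le\E_\Qb\Big[\E_\Qb\big[\widetilde\Lambda\ind\{J=j\}\mid Z,G\big]^L\Big]=\E_\Qb\Big[\ind_{D_{T+1}}\prod_{i=1}^L\widetilde\Lambda^i\Big].
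\]
Completing the square shows that $\prod_i\widetilde\Lambda^i=\Lambda^\Sigma\exp(F_{T+1})$, where
\[
F_t=\frac1m\sum_{i<k}\Big(\ip{s_t^i,s_t^k}_t+\sum_{\tau<t}e_\tau^ie_\tau^k\Big)
\]
and $\Lambda^\Sigma$ is defined like $\widetilde\Lambda$, with $\sum_ie_t^i$ and $\sum_is_{T+1}^i$ in place of $e_t$ and $s_{T+1}$. The factor $\Lambda^\Sigma$ is a probability density. It shifts the conditional means of the $\xi_t$ and of $G$, and leaves the kernels of the $Y_t^i$ unchanged. Write $\widetilde\E$ for expectation under the tilted law, and $\widetilde\E_t$ for its conditional version given all rounds before $t$. Under $\widetilde\E_t$, the variables $\eta_t^1,\ldots,\eta_t^L$ are still independent and satisfy \eqref{eq:clip}. Put
\[
\rho=\frac{4L^2}{m^2},\qquad W_t=F_t+\rho\sum_i\|s_t^i\|_t^2 .
\]
Then $W_1=0$ and $\E_\Qb\bar\Lambda^L\le\widetilde\E[\ind_{D_{T+1}}e^{W_{T+1}}]$. The event $D_{t+1}$ is determined by the rounds before $t$, and $\sum_tu_t\le\gamma$ surely. So \eqref{eq:moment} follows once we show that, on $D_{t+1}$,
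\begin{equation}\label{eq:onestep}
\widetilde\E_t\,e^{W_{t+1}-W_t}\le\exp\big(18L^3u_t/m^2-8\omega L(L-1)j_t^2\big).
\end{equation}
On $D_{t+1}$ all copies have the same $w_t^+$, and they agree on whether $t\in B$. We may assume $A_t\ne0$. We split the round into the passage from $s_t$ to $s_t^+$ and the passage from $s_t^+$ to $s_{t+1}$.

\emph{Step 2: from $s_t$ to $s_t^+$.} Nothing changes if $\omega=0$. If $\omega=1$, then $s_t^i=s_t^{i,+}+\beta j_tn_t$, where $n_t=V_t^{-1}A_t/\sqrt{u_t}$ and $\|n_t\|_t=1$. Rounding toward zero gives $j_t\ip{n_t,s_t^{i,+}}_t\ge0$. Therefore, for all $i$ and $k$, including $i=k$,
\[
\ip{s_t^i,s_t^k}_t\ge\ip{s_t^{i,+},s_t^{k,+}}_t+\beta^2j_t^2 .
\]
So this passage lowers $W$ by at least $\binom L2\beta^2j_t^2/m=8L(L-1)j_t^2$.

\emph{Step 3: from $s_t^+$ to $s_{t+1}$.} We drop the index $t$ and put $S=\sum_i(e^i)^2$. By Lemma~\ref{lem:identity}, the remaining change in $W$ equals $X_0+X_1+X_2+X_3$, where
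\begin{align*}
X_0&=\frac\ell m\sum_{i<k}e^ie^k-\rho(1-\ell)S, &
X_1&=(1-\ell)\sum_kr^k\Big(\frac1m\sum_{i\ne k}e^i+2\rho e^k\Big),\\
X_2&=\frac\ell m\sum_{i<k}r^ir^k, &
X_3&=\rho\ell\sum_i(r^i)^2 .
\end{align*}
Since $\ell\le L/m\le1/8$, the predictable term satisfies
\[
X_0\le\Big(\frac{L^2}{2m^2}-\frac{7\rho}8\Big)S=-\frac{3L^2S}{m^2}.
\]
If $t\in B$, the other three terms vanish and \eqref{eq:onestep} holds. If $t\notin B$, then $|e^i|\le3\beta\sqrt u$ for either value of $\omega$. As $2\rho\le1/m$, the coefficient of each $r^k$ in $X_1$ is at most $\sum_i|e^i|/m$ in absolute value. By \eqref{eq:clip},
\[
|X_1|\le\frac{6L^2\kappa\beta}m=\frac34,\qquad |X_2|+X_3\le\frac{4L^2\kappa^2}{m}\le\frac14 .
\]
Independence of the centered variables $r^i$ gives $\widetilde\E_tX_1=\widetilde\E_tX_2=0$ and
\[
\widetilde\E_tX_1^2\le\frac{L^2S}{m^2},\qquad \widetilde\E_tX_2^2\le\frac{L^2u}{m^2},\qquad \widetilde\E_tX_3^2\le\widetilde\E_tX_3\le\frac{4L^3u}{m^2}.
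\]
Consequently,
\[
\widetilde\E_t\,e^{X_1+X_2+X_3}\le1+\widetilde\E_tX_3+3\,\widetilde\E_t(X_1^2+X_2^2+X_3^2)\le\exp\Big(\frac{3L^2S+18L^3u}{m^2}\Big).
\]
The term containing $S$ is cancelled by $X_0$. This proves \eqref{eq:onestep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\phi=\E^m\Phi$, and note that $18L^2\gamma/m^2\le K$. An integer vector with $\|j\|_2^2\le2K/L$ has $\|j\|_1\le2K/L$. So there are at most $(2T+1)^{2K/L}\le e^{2K}$ such vectors, and we apply \eqref{eq:second2} to each of them. For every other $j$, \eqref{eq:second1} gives $\Pb'(J=j)\le e^{-3K}e^{-2L\|j\|_2^2}$. Since $Te^{-L}\le1/50$,
\[
\sum_{j\ne0}e^{-2L\|j\|_2^2}\le(1+3e^{-2L})^T-1\le e^{-L}.
\]
Hence
\begin{equation}\label{eq:Pprime}
\E'\Phi\le e^{3K}\phi^{1-1/L}+e^{-3K-L}.
\end{equation}

Next let $g_t=\ip{A_t,\widehat\theta_t-\theta-x_t}$ and $\mathcal E=\{\sum_tg_t^2\le2mK/L\}$. The density of $\Pb$ with respect to $\Pb'$ is $\Lambda=\exp(\sum_tg_t\xi_t/\sqrt m-\sum_tg_t^2/(2m))$, where the $\xi_t$ are the standardized innovations of $Z$ under $\Pb'$. The power $\Lambda^L$ is the density corresponding to the drift $Lg_t$, multiplied by $\exp(L(L-1)\sum_tg_t^2/(2m))$. Thus $\E'[\Lambda^L\ind_{\mathcal E}]\le e^{LK}$. By H\"older's inequality, Lemma~\ref{lem:first} and \eqref{eq:Pprime},
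\[
\E\,\Phi\le e^K(\E'\Phi)^{1-1/L}+2e^{-L}\le e^{4K}\phi^{1-2/L}+(e+2)e^{-L}.
\]
As $L\ge4$, the first term on the right is at most $(e^{8K}\phi)^{1-2/L}$. For $z\ge0$ we have $z^{1-2/L}\le e^2z+e^{2-L}$, as one sees by comparing $z$ with $e^{-L}$. Therefore $\E\,\Phi\le e^{2+8K}\phi+13e^{-L}$, and $13e^{-L}\le\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:p}]
Put $M=\sqrt{mT/d}$ and $\sigma=2M^{1-p/2}$. The hypotheses give $m\ge2^{12}$, so $M\ge64$ and $\sigma\ge1$. Since $\E_t|Y_t|^p\le4$, the variable $\clip(Y_t,M)$ has second moment at most $\sigma^2$ and bias at most $4M^{1-p}$. So $\clip(Y_t,M)/\sigma$ satisfies \eqref{eq:noise} with parameter $\theta/\sigma$ and $\varepsilon=2M^{-p/2}\le1$. Run Algorithm~\ref{alg} on these rewards with variance $m'=m/\sigma^2$, and multiply each synthetic reward by $\sigma$ before giving it to $\pi$. (The proof of Theorem~\ref{thm:main} is unchanged when the kernels depend on the unclipped past rewards.) Direct substitution gives
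\[
m'^2=\frac d{16\,\Xi}\ge2^{20}L^8,\qquad \frac{T\varepsilon^2}{m'}=16\,\Xi .
\]
Theorem~\ref{thm:main} with $\gamma=2dL$ proves the claim.
\end{proof}

\section{Proofs of Section~\ref{sec:bandits}}\label{app:bandits}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
For part 1, apply Theorem~\ref{thm:main} with $\Phi=\Reg/(2T)$, $\varepsilon=0$ and $\gamma=2dL_\star$. Then $L_\star^5\gamma/m_\star^2\le2$.

For part 2, repeat each action of $\pi$ for $m_\star$ rounds and return the average reward to $\pi$. Under $\Normal(0,m_\star)$ noise, $\pi$ then sees $\Normal(0,1)$ noise, so the resulting policy has expected regret at most $m_\star\E^1\Reg$. Now apply part 1 to that policy.

For part 3, \citet[Section~3]{hb21} prove that LinTS with the true prior and the true noise law, of variance at most $\sigma^2$, has Bayesian regret at most $\sqrt{2\max(\sigma^2,1)dT\log\det(I+T\Gamma)}$. Use this for $\Normal(0,m_\star)$ noise, and average part 1 over the prior.

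For part 4, \citet{abbasi} show that under $\Normal(0,m)$ noise their algorithm OFUL, tuned to a level $\delta'$, has with probability at least $1-\delta'$ regret at most
\[
C\sqrt{dT\log(1+T)}\,\Big(1+\sqrt{m\big(d\log(1+T)+\log(1/\delta')\big)}\Big).
\]
Choose $m$ so that $\Xi=2^{-24}L^{-8}d$. Then $m=\tO((T/d)^{2/p-1})$, and the factor in Corollary~\ref{cor:p} is at most $e^{C_1d}$ for a universal $C_1$. Take $\delta'=\delta e^{-C_1d}$, and let $\Phi$ indicate that the displayed bound fails. Then $\E\,\Phi\le2\delta$, and the bound is $\tO(d\sqrt{mT})=\tO(d^{3/2-1/p}T^{1/p})$.
\end{proof}

In the remaining proofs we set $k=\lfloor(d-2)/2\rfloor\in[d/3,d/2]$ and work in $\R^k\times\R^k\times\R\times\R\subseteq\R^d$. The vector $v\in\{\pm1\}^k$ and the bit $b\in\{\pm1\}$ are uniform and independent, and $\mathbf e_i$ is the $i$-th basis vector of $\R^k$. Both proofs use the following fact. Suppose that for each $i$ we see an independent Gaussian variable whose mean has the sign of $v_i$ and is at least $\rho\le1/2$ standard deviations from zero. Let $a\in\{\pm1\}^k$ be the vector of observed signs. Then $\E[a_iv_i]\ge\rho/2$, and Hoeffding's inequality gives
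\begin{equation}\label{eq:key}
\Pb\big(\ip{a,v}<k\rho/4\big)\le e^{-k\rho^2/32}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define
\[
n=\Big\lfloor\frac T{4k}\Big\rfloor\ge\frac T{4d},\qquad \rho=\frac1{128}\sqrt{\frac\Xi d},\qquad \Delta=\rho\sqrt{\frac mn},\qquad \tau=\frac1{2\sqrt T}.
\]
By \eqref{eq:Xi}, $\Xi md/T=\Xi^{1/q}d^{1+1/q}T^{-2/q}\le1$. Hence $m/n\le4/\Xi\le4$ and $k\Delta^2\le1/4$. Using \eqref{eq:Xi} again, together with $q\ge2$,
\begin{equation}\label{eq:reveal}
n(2\Delta)^q\le4^{q-1}\rho^qm^{q/2}(d/T)^{q/2-1}=4^{q-1}\rho^q(d/\Xi)^{(q-1)/2}=32^{1-q}\rho\le\frac\rho{32}.
\end{equation}
Let $h$ be uniform on $[-\rho/8,\rho/8]$ and independent of $(v,b)$. Set
\[
\theta=\tfrac12\big(v/\sqrt k,\ bv/\sqrt k,\ b,\ h\big).
\]
The horizon is divided into three phases.
\begin{enumerate}
\item For each $i\le k$ there are $n$ rounds in which the only action is $(2\Delta\sqrt k\,\mathbf e_i,0,0,0)$. Its mean reward is $\Delta v_i$.
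\item The policy chooses one of the actions $(0,a/\sqrt k,0,1)/\sqrt2$ with $a\in\{\pm1\}^k$. For the next $nk-1$ rounds this is the only action. Its mean reward is $X/(2\sqrt2)$, where $X=b\ip{a,v}/k+h$.
\item In the remaining rounds, of which there are at least $T/2$, the actions are $\pm(0,0,\tau,0)$. Their mean rewards are $\pm\tau b/2$.
\end{enumerate}

Under $\Normal(0,m)$ noise, let $a_i$ be the sign of the sum of the rewards for coordinate $i$. The mean of this sum is $\rho$ standard deviations from zero. By \eqref{eq:key}, $bX\ge\rho/8$ except with probability $e^{-k\rho^2/32}$. In that case the sum of the rewards in phase 2 has sign $b$, except with probability at most $\exp(-nk\rho^2/(1024m))\le e^{-k\rho^2/4096}$. In phase 3, play the action with this sign. When the sign is correct, regret arises only in the first round of phase 2, and it is less than one. Since $k\rho^2\ge c\,\Xi$, part 1 follows.

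For part 2, let a reward in phase 1 equal $\Delta v_i/(2\Delta)^q$ with probability $(2\Delta)^q$, and zero otherwise. Its mean is $\Delta v_i$ and its $L^p$ norm is $1/2$. As $\Delta\le1/2$, the noise has $L^p$ norm at most one. All other actions have $\Normal(0,1)$ noise.

Let $S$ be the set of coordinates that produce a nonzero reward in phase 1. By \eqref{eq:reveal}, $\E|S|\le k\rho/32$. Condition on the data of phase 1 and on the chosen $a$. The bit $b$, the offset $h$ and the signs $(v_i)_{i\notin S}$ remain independent and uniform. In the expression
\[
X=\frac bk\sum_{i\in S}a_iv_i+\frac bk\sum_{i\notin S}a_iv_i+h,
\]
the law of the middle term does not depend on $b$. Changing $b$ moves the first term by at most $2|S|/k$, and $h$ is uniform on an interval of length $\rho/4$. So the laws of $X$ given $b=1$ and given $b=-1$ are at total variation distance at most $8|S|/(k\rho)$, whose expectation is at most $1/4$. The rewards of phase 2 depend on $\theta$ only through $X$.

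In phase 3, the rewards multiplied by the signs of the actions are i.i.d.\ $\Normal(\tau b/2,1)$, and are independent of the earlier data given $b$. Their two laws have relative entropy at most $T\tau^2/2=1/8$, hence total variation distance at most $1/4$. Altogether, the laws of the data given $b=1$ and given $b=-1$ are within $1/2$ of each other. So every estimator of $b$ errs with probability at least $1/4$. The sign played most often in phase 3 is such an estimator, and when it errs the regret is at least $\tau T/4=\sqrt T/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Define
\[
n=\lceil\sqrt T\rceil,\qquad N=\frac1{100}\Big(\frac k{\log32k}\Big)^{1/3},\qquad \Delta=\sqrt{\frac Nn},\qquad \tau=\frac1{8\sqrt T}.
\]
Since $T\ge d^3$, we have $k\Delta^2\le1/16$. Let $\theta=\frac12(v/\sqrt k,\,bv/\sqrt k,\,b,\,1)$. The action set consists of the following vectors, all in the unit ball:
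\[
\begin{array}{lll}
\text{probes:}&(2\Delta\sqrt k\,\mathbf e_i,\,0,\,0,\,-3/4),\ \ i\le k,&\text{with mean }\Delta v_i-3/8;\\[2pt]
\text{tests:}&(0,\,2\Delta a,\,0,\,-3/4),\ \ a\in\{\pm1\}^k,&\text{with mean }\Delta b\ip{a,v}/\sqrt k-3/8;\\[2pt]
\text{bets:}&\pm(0,\,0,\,\tau,\,0),&\text{with mean }\pm\tau b/2.
\end{array}
\]
Each probe or test has regret between $1/8$ and $1$, and the wrong bet has regret $\tau$.

Under $\Normal(0,1)$ noise, put $\rho=\sqrt{32\log(d)/k}$, which is at most $1/2$ for large $d$. Play each probe $\lceil\rho^2/\Delta^2\rceil$ times, and let $a_i$ be the sign of its average reward plus $3/8$. By \eqref{eq:key}, $\ip{a,v}\ge\sqrt{2k\log d}$ except with probability $1/d$. In that case, $\lceil1/\Delta^2\rceil$ plays of the test $a$ identify $b$ except with probability $1/d$. Then play the corresponding bet until the end. The expected regret is at most
\[
\frac{C\log d}{\Delta^2}+\frac{2\tau T}{d}\le Cd^{-1/3}(\log d)^{4/3}\sqrt T .
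\]

For the lower bound, let probe $i$ return $v_i/\Delta-3/8$ with probability $\Delta^2$, and $-3/8$ otherwise. Tests and bets have standard Gaussian noise $\xi_t$. Given a policy, modify it so that it switches permanently to a fixed bet when it is about to make its $(n+1)$-th play of a probe or test. Let $S$ be the set of coordinates whose probe ever returns a value other than $-3/8$. Then $\E|S|\le n\Delta^2=N$.

Append $(bv_i)_{i\notin S}$ to the final transcript of the modified policy. This extended transcript and a value of $b$ together determine $v$. In its likelihood, the prior weight $2^{-k}$, the factors from the policy and the factors from the probes are the same for both values of $b$. Changing $b$ lowers the mean of a test or bet in round $t$ by $2r_t$. Here $r_t=\Delta k^{-1/2}\sum_{i\in S}a_{t,i}\,bv_i$ for a test $a_t$, and $r_t=\pm\tau/2$ is the true mean for a bet. So the log-likelihood ratio of the true value of $b$ against the other is
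\[
\Psi=\Psi_{\rm test}+\Psi_{\rm bet},\qquad \Psi_{\rm test}=\sum_{\text{tests}}(2r_t^2+2r_t\xi_t),\qquad \Psi_{\rm bet}=\sum_{\text{bets}}(2r_t^2+2r_t\xi_t).
\]
First, $\E|\Psi_{\rm bet}|\le T\tau^2/2+\tau\sqrt T=1/128+1/8$. Next, for each $i$ the sum $\sum_{\text{tests}}a_{t,i}\xi_t$ is a Gaussian martingale with quadratic variation at most $n$. By a union bound and Markov's inequality, with probability at least $7/8$,
\[
\max_{i\le k}\Big|\sum_{\text{tests}}a_{t,i}\xi_t\Big|\le\sqrt{2n\log32k}\qquad\text{and}\qquad|S|\le16N .
\]
On this event,
\[
|\Psi_{\rm test}|\le\frac{512N^3}k+32\sqrt{\frac{2N^3\log32k}{k}}\le\frac1{20}.
\]
The total variation distance between the laws of the extended transcript given $b=1$ and given $b=-1$ is therefore
\[
\E(1-e^{-\Psi})_+\le\E\min(1,|\Psi|)\le\frac18+\frac1{20}+\frac1{128}+\frac18<\frac12 .
\]
Hence the bet that the modified policy plays most often is wrong with probability at least $1/4$. On that event there are two cases. If the original policy makes more than $n$ plays of probes and tests, its regret is at least $n/8$. Otherwise the two policies coincide, and the regret is at least $\tau(T-n)/2\ge\sqrt T/32$. So the Bayesian regret of the original policy is at least $\sqrt T/128$.
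\end{proof}

\end{document}
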